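# Abstract regularized equilibria without monotonicity: necessary and sufficient conditions for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inexact regularization of an equilibrium problem by a strongly skew-symmetric mapping, with errors of smaller order than the regularization parameter. The bifunction is upper semicontinuous in its first argument and convex and lower semicontinuous in its second. No monotonicity is assumed. We determine exactly when all generated sequences, for all regularizers, are bounded, and exactly when they all converge. The criteria are a coercivity condition and a tangency condition on the sublevel sets of the bifunction. When both hold, the limit is the unique solution of a bilevel problem. In finite dimension, the regularizers need only be continuous and convex in the second argument. In an infinite-dimensional Hilbert space, where convergence is strong, they must also be bounded and uniformly Lipschitz in that argument on bounded sets. The results correct and strengthen a theorem of Cruz Neto, Lopes, Soubeyran and Souza, and cover problems with no Minty solution.

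**Keywords** Equilibrium problem · Tikhonov regularization · Skew-symmetric mapping · Nonmonotone bifunction · Coercivity · Bilevel problem

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Throughout, $F:K\times K\to\mathbb R$ is a bifunction with the following properties:

- (P1) $F(x,x)=0$ for every $x\in K$;
- (P2) $F(\cdot,y)$ is norm upper semicontinuous for every $y\in K$;
- (P3) $F(x,\cdot)$ is convex and lower semicontinuous for every $x\in K$.

The equilibrium problem asks for $x^*\in K$ with

$$F(x^*,y)\ge 0,\quad\forall y\in K. \tag{1}$$

We write $S$ for its solution set. This model goes back to Fan (1972) and Blum and Oettli (1994), and includes convex minimization, variational inequalities and Nash games.

Regularization replaces (1) by a sequence of perturbed problems. Cruz Neto et al. (2022) proposed an abstract scheme in which, given $\varphi:K\times K\to\mathbb R$, the point $x^k\in K$ satisfies

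$$F(x^k,y)+\lambda_k\big(\varphi(x^k,y)-\varphi(x^k,x^k)\big)\ge-\delta_k,\quad\forall y\in K. \tag{2}$$

Their main result, Theorem 6, concerns $H=\mathbb R^m$, a monotone and coercive $F$, and $\lambda_k,\delta_k\to0$. It states that the cluster points of $\{x^k\}$ belong to $S$, and that $\{x^k\}$ is bounded if $\varphi$ is strongly skew-symmetric. It does not assert convergence. The boundedness statement also needs a relation between $\delta_k$ and $\lambda_k$; see Remark 2. We work with

$$\lambda_k>0,\qquad\delta_k\ge0,\qquad\lambda_k\to0,\qquad\delta_k/\lambda_k\to0. \tag{3}$$

For monotone problems, a strongly monotone regularization is known to select one solution; see Browder (1966), Moudafi (1999), Chadli et al. (2000) and Oliveira et al. (2013). In our notation, this is the solution of the bilevel problem

$$x^*\in S,\qquad\varphi(x^*,p)\ge\varphi(x^*,x^*),\quad\forall p\in S. \tag{4}$$

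Hung and Muu (2011, 2012) obtained strong convergence for pseudomonotone bifunctions, and Alleche et al. (2015) relaxed the assumptions on the regularizer in that setting. The key property there is that solutions are *Minty solutions*, that is, points $p\in K$ with $F(x,p)\le0$ for all $x\in K$.

A second line of work replaces monotonicity by coercivity; see Konnov (2006, 2015), Konnov and Dyabilkin (2011), He (2012) and Bianchi et al. (2021). It gives solvability of the subproblems and cluster points in $S$, with stronger conclusions under further hypotheses. These works provide sufficient conditions. To our knowledge, the class of bifunctions for which the method converges has not been identified.

We identify this class, assuming only (P1)–(P3). The admissible regularizers are given in Definition 1. In $\mathbb R^m$ they are exactly those of Cruz Neto et al. (2022, Theorem 6(ii)), and in infinite dimension we add boundedness and a Lipschitz condition on bounded sets. We introduce two conditions, (P4\*) and (P5\*), which involve neither $\varphi$ nor the parameters. For sequences satisfying (2) and (3), we prove that:

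- all sequences, for all regularizers, are bounded if and only if (P5\*) holds (Theorem 3);
- all bounded sequences, for all regularizers, converge strongly if and only if (P4\*) holds, and the limit then solves (4) (Theorem 4).

Consequently, any hypothesis on $F$ that guarantees convergence for all regularizers implies our two conditions. The quantifiers matter: one particular regularizer, or the exact solutions alone, may behave well when the conditions fail.

Section 2 contains definitions and auxiliary lemmas. Section 3 treats existence and boundedness, and Sect. 4 treats convergence. Explicit criteria and examples are given in Sect. 5. Section 6 draws a consequence for the household model, and Sect. 7 concludes.

## 2 Preliminaries

We put $K_r=\{x\in K:\|x\|\le r\}$. Besides (P1)–(P3), Cruz Neto et al. (2022) impose the following conditions, which we do not assume:

- (P4) $F$ is monotone: $F(x,y)+F(y,x)\le0$ for all $x,y\in K$;
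- (P5) whenever $z^n\in K$ and $\|z^n\|\to\infty$, some $u\in K$ satisfies $F(z^n,u)\le0$ for all large $n$.

The next statement is the compact case of Blum and Oettli (1994, Theorem 1), applied in the weak topology.

**Theorem 1** *Let $C\subset H$ be nonempty, bounded, closed and convex. Let $F_1$ satisfy (P1)–(P4) on $C$. Let $F_2:C\times C\to\mathbb R$ vanish on the diagonal, be weakly upper semicontinuous in its first argument and be convex in its second. Then some $x\in C$ satisfies $F_1(x,y)+F_2(x,y)\ge0$ for all $y\in C$.*

For solvability of the subproblems we use the following condition, which is automatic in finite dimension:

- (E) $F$ is monotone, or every $F(\cdot,y)$ is weakly upper semicontinuous on bounded subsets of $K$.

Skew-symmetric mappings are due to Antipin (1996). We use their strong version.

**Definition 1** A mapping $\varphi:K\times K\to\mathbb R$ is a *regularizer* if:

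- (A1) for some $\gamma>0$ and all $x,y\in K$,
$$\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge\gamma\|x-y\|^2;$$
- (A2) $\varphi(x,\cdot)$ is convex for every $x\in K$;
- (A3) $\varphi$ is continuous, and bounded on bounded sets;
- (A4) in case $\dim H=\infty$: for every $r>0$, the functions $\varphi(x,\cdot)$, $x\in K_r$, have a common Lipschitz constant on $K_r$.

In finite dimension (A3) is just continuity. We always write $G(x,y)=\varphi(x,y)-\varphi(x,x)$, so that (A1) reads

$$G(x,y)+G(y,x)\le-\gamma\|x-y\|^2. \tag{5}$$

For $x\in K$, define

$$L(x)=\{y\in K:F(x,y)\le0\},\qquad \Delta(x)=-\min_{y\in K}\Big\{F(x,y)+\tfrac12\|y-x\|^2\Big\}.$$

The set $L(x)$ is closed, convex and contains $x$. These sets are familiar from existence theory (Iusem and Sosa 2003), and their intersection is the set of Minty solutions. The function $\Delta\ge0$ is the regularized gap function (Mastroeni 2003).

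**Definition 2** A sequence $\{x^k\}\subset K$ is *regularized* (for $\varphi$) if it satisfies (2) for some parameters obeying (3). It is *approximating* if it is bounded and $\Delta(x^k)\to0$.

Subsequences and interlacings of regularized sequences for the same $\varphi$ are again regularized. By (2), every regularized sequence satisfies

$$G(x^k,y)\ge-\delta_k/\lambda_k,\quad\forall y\in L(x^k). \tag{6}$$

**Lemma 1**

(i) *For each $x\in K$ there is $d\in H$ with $\|d\|^2\le2\Delta(x)$ and $F(x,y)\ge\langle d,y-x\rangle-\Delta(x)$ for all $y\in K$.*

(ii) *An approximating sequence satisfies $\liminf_k F(x^k,y)\ge0$ for all $y\in K$, and its strong cluster points lie in $S$.*

(iii) *For any regularizer, a bounded regularized sequence is approximating.*

*Proof* Let $z$ attain the minimum defining $\Delta(x)$, and put $d=x-z$. The optimality condition gives

$$F(x,y)\ge F(x,z)+\langle d,y-z\rangle=\langle d,y-x\rangle-\Delta(x)+\tfrac12\|d\|^2.$$

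Taking $y=x$ bounds $\|d\|$, and (i) follows. Item (ii) follows from (i) and (P2).

For (iii), (2) and (A3) give $0\le\beta_k\to0$ such that $F(x^k,y)\ge-\beta_k$ whenever $y\in K$ and $\|y-x^k\|\le1$. By convexity, $F(x^k,y)\ge-\beta_k(1+\|y-x^k\|)$ on $K$. Hence $\Delta(x^k)\le\beta_k+\beta_k^2/2$. □

**Lemma 2** *Let $\varphi$ be a regularizer and $R>0$. There is $R'>R$ such that $G(x,u)\le-\frac\gamma2\|x\|^2$ for all $u\in K_R$ and all $x\in K$ with $\|x\|\ge R'$.*

*Proof* Let $M$ bound $|G|$ on $K_{R+1}\times K_{R+1}$. If $s=\|x-u\|\ge1$, convexity gives

$$-M\le G\big(u,u+(x-u)/s\big)\le G(u,x)/s.$$

By (5), $G(x,u)\le Ms-\gamma s^2$. Since $|s-\|x\||\le R$, the claim follows. □

Both necessity proofs rest on the next lemma. It turns the absence of a step with $F\le0$ towards a set $D$ into an affine minorant that increases towards $D$.

**Lemma 3** *Let $x\in K$, and let $f$ equal $F(x,\cdot)$ on $K$ and $+\infty$ elsewhere. Let $D\subset H$ be nonempty, bounded, closed and convex, and let $\tau\in(0,1]$ and $\beta\in(0,\infty]$. Suppose that, for all $u\in D$ and $t\in[0,1]$,*

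$$f(x+\tau(u-x))>0,\qquad f(x+t(u-x))\ge-\beta.$$

*Then there are $v\in H$ and a real number $\varepsilon\in(0,\beta]$ such that*

$$F(x,y)\ge\langle v,y-x\rangle-3\varepsilon\quad\forall y\in K,\qquad \langle v,u-x\rangle\ge\varepsilon(\tau^{-1}-3)\quad\forall u\in D.$$

*Proof* The set $C=\{(x+t(u-x),t):u\in D,\ t\in[0,1]\}$ is convex and weakly compact, and $f$ is weakly lower semicontinuous. Therefore

$$\chi(t)=\min_{u\in D}f(x+t(u-x))$$

is a convex function on $[0,1]$ with $\chi(0)=0$ and $\chi(\tau)>0$. It attains a finite minimum $-\mu$, with $0\le\mu\le\beta$, at some $t_0$. Since $\{\chi\le0\}$ is an interval containing $0$ but not $\tau$, we have $t_0<\tau$.

Choose a real $\varepsilon>0$ with $\mu\le\varepsilon\le\min\{\beta,\mu+\chi(\tau)\}$. For $t\le\tau$ we have $\chi(t)\ge-\varepsilon$. For $t\ge\tau$ with $\chi(t)<\infty$, convexity gives

$$\chi(t)\ge\chi(\tau)+(t-\tau)\frac{\chi(\tau)+\mu}{\tau-t_0}\ge\varepsilon(t/\tau-1).$$

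Thus $\chi(t)\ge\varepsilon(t/\tau-2)$ on $[0,1]$. It follows that the weakly compact convex set

$$C'=\{(y,\varepsilon(t/\tau-3)):(y,t)\in C\}$$

misses the closed convex set $\operatorname{epi}f$. A closed hyperplane separates the two sets strictly. It is not vertical, because $(x,-3\varepsilon)\in C'$ and $(x,0)\in\operatorname{epi}f$. It is therefore the graph of a function $\ell(y)=\alpha+\langle v,y-x\rangle$ lying below $f$ and above $C'$. In particular, $-3\varepsilon\le\alpha\le0$ and $\ell\ge\varepsilon(\tau^{-1}-3)$ on $D$. Both inequalities follow. □

## 3 Existence and boundedness of regularized solutions

We replace (P5) by the following condition.

- (P5\*) There is $R>0$ such that, for every $x\in K$ with $\|x\|\ge R$, some $u\in K_R$ and $t\in(0,1]$ satisfy
$$F\big(x,x+t(u-x)\big)\le\min\{0,\ t\|x\|^2-1/R\}.$$

It asks for a step towards $K_R$ with $F\le0$, such that either the step is not too short or $F$ is not too close to zero. The choice $t=1$, with $R\ge1$, gives a classical condition (see Bianchi and Pini 2005):

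- (C) There is $R>0$ such that $L(x)\cap K_R\ne\emptyset$ for every $x\in K$ with $\|x\|\ge R$.

If (C) fails, there are $z^n\in K$ with $\|z^n\|\ge n$ and $F(z^n,\cdot)>0$ on $K_n$, so (P5) fails. Hence (P5) ⇒ (C) ⇒ (P5\*). Example 3 shows that the last implication is strict.

The existence proof is the usual truncation argument.

**Theorem 2** *Assume (E) and (P5\*). For every regularizer and every $\lambda>0$, there is $x\in K$ with $F(x,y)+\lambda G(x,y)\ge0$ for all $y\in K$.*

*Proof* Take $R$ from (P5\*), $R'$ from Lemma 2, and $r>R'$ with $K_r\neq\emptyset$. Apply Theorem 1 on $K_r$, with $(F_1,F_2)=(F+\lambda G,0)$ if $F$ is monotone and $(F_1,F_2)=(\lambda G,F)$ otherwise. This gives a solution $x$ on $K_r$.

If $\|x\|\ge R'$, the point $y=x+t(u-x)\in K_r$ from (P5\*) satisfies $F(x,y)\le0$ and $G(x,y)\le tG(x,u)<0$, which is impossible. So $\|x\|<r$. Then $x$ is a local, hence global, minimizer of the convex function $F(x,\cdot)+\lambda G(x,\cdot)$ on $K$. □

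**Theorem 3** *The following assertions are equivalent:*

(i) *$F$ satisfies (P5\*);*

(ii) *for every regularizer, every regularized sequence is bounded.*

*Proof* Assume (i), and take $R'$ from Lemma 2. Suppose that $\|x^k\|\ge R'$ and $\lambda_k\gamma\le2$, and let $y=x^k+t(u-x^k)$ be given by (P5\*). Using $G(x^k,y)\le tG(x^k,u)$ and $F(x^k,y)\le0$, we obtain

$$-\delta_k\le F(x^k,y)-\frac{\lambda_k\gamma}{2}\,t\|x^k\|^2\le\frac{\lambda_k\gamma}{2}\big(F(x^k,y)-t\|x^k\|^2\big)\le-\frac{\lambda_k\gamma}{2R}. \tag{7}$$

By (3), this happens for only finitely many $k$. This proves (ii).

Now suppose that (P5\*) fails. For each $R\ge36$ with $K_R\ne\emptyset$, there is $z\in K$ with $\|z\|\ge R$ and

$$F(z,z+t(u-z))>\min\{0,\ t\|z\|^2-1/R\},\quad\forall u\in K_R,\ t\in(0,1].$$

Apply Lemma 3 at $z$ with $D=K_R$, $\tau=1/(R\|z\|^2)$ and $\beta=1/R$. Put $\lambda=\varepsilon\sqrt R$ and $b=-v/\lambda$. Then $0<\lambda\le1/\sqrt R$, and

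$$F(z,y)+\lambda\langle b,y-z\rangle\ge-3\lambda/\sqrt R,\quad\forall y\in K, \tag{8}$$

$$\langle b,z-u\rangle\ge(R\|z\|^2-3)/\sqrt R\ge5\|z\|^2,\quad\forall u\in K_R. \tag{9}$$

We construct one strongly monotone operator that takes the value $b$ at $z$ for a whole sequence of such pairs. Let $\theta(s)=\min\{1,\max\{0,1+s\}\}$ and $B_0(x)=x$. Suppose that $B_{n-1}$ and $z^1,\dots,z^{n-1}$ are defined, with $M_{n-1}=\sup_x\|B_{n-1}(x)-x\|<\infty$. Choose

$$R_n\ge\max\{n,36,M_{n-1},\|z^1\|,\dots,\|z^{n-1}\|\}$$

with $K_{R_n}\ne\emptyset$, and let $z^n,b^n,\lambda_n$ be the objects above for $R=R_n$. Set

$$h^n=b^n-B_{n-1}(z^n),\qquad B_n(x)=B_{n-1}(x)+\theta\big(\langle h^n,x-z^n\rangle\big)h^n.$$

The added term is bounded and Lipschitz, and it is monotone because $\theta$ is nondecreasing. Also $B_n(z^n)=b^n$.

For $u\in K_{R_n}$, both $\|B_{n-1}(z^n)\|$ and $\|z^n-u\|$ are at most $2\|z^n\|$. So (9) gives $\langle h^n,z^n-u\rangle\ge\|z^n\|^2\ge1$, and the added term vanishes on $K_{R_n}$.

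Hence $\{B_n\}$ is eventually constant on each bounded subset of $K$. Its limit $B:K\to H$ is Lipschitz on bounded sets and strongly monotone with modulus $1$. Moreover $B(z^n)=b^n$, since $z^n\in K_{R_j}$ for $j>n$. Therefore $\varphi(x,y)=\langle B(x),y\rangle$ is a regularizer. By (8), $\{z^n\}$ is an unbounded regularized sequence for it, with $\delta_n=3\lambda_n/\sqrt{R_n}$. □

## 4 Convergence of the generalized regularization algorithm

Monotonicity places every solution in every set $L(x)$. We show that a first-order, asymptotic form of this inclusion is what convergence requires.

**Definition 3** Let $\{x^n\}\subset K$ be bounded and $p\in K$. For $t\in(0,1]$, put

$$\omega(t)=\limsup_{n\to\infty}\frac1t\operatorname{dist}\big(x^n+t(p-x^n),\,L(x^n)\big).$$

We call $p$ *accessible* from $\{x^n\}$ if $\omega(t)\to0$ as $t\downarrow0$.

The distance above is a convex function of $t$ that vanishes at $0$, so $\omega$ is nondecreasing. Our replacement for (P4) is the following.

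- (P4\*) For every approximating sequence:
  - (a) if it converges weakly, its weak limit is accessible from it;
  - (b) if it converges strongly, every point of $S$ is accessible from it.

Since $\omega(t)\le\limsup_n\|p-x^n\|$, part (a) is automatic in finite dimension.

**Lemma 4** *Let $\varphi$ be a regularizer, and let $p$ be accessible from a bounded regularized sequence $\{x^k\}$. Then $\liminf_kG(x^k,p)\ge0$.*

*Proof* Suppose first that $\dim H=\infty$. Choose $r$ with $p\in K_r$ and $x^k\in K_r$ for all $k$, and let $\kappa$ be the constant in (A4) for $K_{3r}$. Put $z^k=x^k+t(p-x^k)$, and let $y^k$ be its projection onto $L(x^k)$. Then $\|y^k-z^k\|\le\|x^k-z^k\|\le2r$, so $y^k\in K_{3r}$. By (6),

$$-\delta_k/\lambda_k\le G(x^k,y^k)\le tG(x^k,p)+\kappa\|y^k-z^k\|.$$

Thus $\liminf_kG(x^k,p)\ge-\kappa\omega(t)$, and we let $t\downarrow0$.

Suppose now that $\dim H<\infty$, where no Lipschitz condition is available. It suffices to prove $G(a,p)\ge0$ for each cluster point $a$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $x^k\to a$ and the convex $1$-Lipschitz functions $\operatorname{dist}(\cdot,L(x^k))$ converge locally uniformly. The zero set $\Lambda$ of their limit is a closed convex subset of $K$ containing $a$. The limit equals $\operatorname{dist}(\cdot,\Lambda)$, because the projections of a fixed point onto the sets $L(x^k)$ are bounded and have their cluster points in $\Lambda$.

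Each $y\in\Lambda$ is a limit of points $y^k\in L(x^k)$, so (6) gives

$$G(a,y)\ge0,\quad\forall y\in\Lambda. \tag{10}$$

Moreover, $\operatorname{dist}(a+t(p-a),\Lambda)\le t\omega(t)$. Hence $p-a$ lies in the closure of the convex cone $Q=\bigcup_{s>0}s(\Lambda-a)$.

Take $q$ in the relative interior of $\Lambda$. The sets $\Lambda-a\subset Q$ have the same affine hull, so $q-a$ is in the relative interior of $Q$. For $s\in(0,1]$, put $p_s=(1-s)p+sq\in K$. In a convex set, the segment from a relative interior point to a point of the closure stays in the set, except possibly for the latter endpoint (Rockafellar 1970, Theorem 6.1). Thus $p_s-a\in Q$, and $a+t(p_s-a)\in\Lambda$ for some $t\in(0,1]$. By (10) and convexity, $tG(a,p_s)\ge0$. Dividing by $t$ and letting $s\downarrow0$ gives $G(a,p)\ge0$. □

**Theorem 4** *The following assertions are equivalent:*

(i) *$F$ satisfies (P4\*);*

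(ii) *for every regularizer, every bounded regularized sequence converges strongly.*

*When they hold, the limit of any such sequence is the unique solution of (4).*

*Proof* Assume (i). With Lemma 4 available, we can follow Browder's argument. Let $\{x^k\}$ be bounded and regularized, hence approximating. Every subsequence has a further subsequence, not relabeled, with $x^k\rightharpoonup a\in K$. By (a) and Lemma 4, $\liminf_kG(x^k,a)\ge0$. Since $G(a,\cdot)$ is weakly lower semicontinuous, also $\liminf_kG(a,x^k)\ge0$. Then (5) forces $x^k\to a$.

Lemma 1 gives $a\in S$. By (b) and Lemma 4, $G(a,p)\ge0$ for all $p\in S$, so $a$ solves (4). By (5), problem (4) has at most one solution. Hence the whole sequence converges to it.

Conversely, suppose that (P4\*) fails. Then there are an approximating sequence $\{x^n\}$ and a point $p\in K$, not accessible from it, in one of two situations:

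$$\text{(a)}\ \ x^n\rightharpoonup p,\qquad\qquad\text{(b)}\ \ x^n\to a\ \text{ and }\ p\in S.$$

We construct a regularizer that violates (ii).

*Step 1: affine minorants.* There is $\eta>0$ with $\omega(t)>\eta$ for all $t$. Put $\tau_n=1/(n+3)$. After passing to a subsequence,

$$\operatorname{dist}\big(x^n+\tau_n(p-x^n),L(x^n)\big)>\eta\tau_n,\quad\forall n.$$

Apply Lemma 3 at $x^n$, with $\tau=\tau_n$, $\beta=\infty$, and $D$ the closed ball of radius $\eta$ centered at $p$. We obtain $v^n$ and $\varepsilon_n>0$ such that

$$F(x^n,y)\ge\langle v^n,y-x^n\rangle-3\varepsilon_n\quad\forall y\in K,\qquad\langle v^n,p-x^n\rangle\ge\eta\|v^n\|+n\varepsilon_n. \tag{11}$$

In particular, $v^n\ne0$ and $\varepsilon_n/\|v^n\|\to0$.

*Step 2: making the slopes small.* Write $\Delta_n=\Delta(x^n)$, and let $d^n$ be given by Lemma 1(i). Define

$$\lambda_n=\min\{\|v^n\|,\ \Delta_n^{1/4}+1/n\},\qquad s_n=\frac{\lambda_n}{\|v^n\|},\qquad w^n=\frac{s_nv^n+(1-s_n)d^n}{\lambda_n}.$$

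Then $0<\lambda_n\to0$ and $s_n\in(0,1]$. For each $n$, either $s_n=1$ or $\lambda_n>\Delta_n^{1/4}$. Therefore

$$(1-s_n)(\|d^n\|+\Delta_n)/\lambda_n\to0,$$

and so $w^n-v^n/\|v^n\|\to0$. Combining the minorants in (11) and Lemma 1(i) with weights $s_n$ and $1-s_n$ gives

$$F(x^n,y)\ge\lambda_n\big(\langle w^n,y-x^n\rangle-\rho_n\big),\quad\forall y\in K, \tag{12}$$

where $\rho_n=3\varepsilon_n/\|v^n\|+(1-s_n)\Delta_n/\lambda_n\to0$.

Put $c=\eta/4$. By (11), after discarding finitely many terms, $\langle w^n,p-x^n\rangle\ge3c$. Choose $\gamma>0$ with $\gamma\|x^n-p\|^2\le c$ for all $n$, and set $b^n=-w^n-\gamma(x^n-p)$. Then $\{b^n\}$ is bounded and

$$\langle b^n,x^n-p\rangle\ge2c,\quad\forall n. \tag{13}$$

*Step 3: the regularizer.* In each of the two situations we will find, along a subsequence, a convex Lipschitz function $g:H\to\mathbb R$ and numbers $0\le\sigma_n\to0$ such that

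$$g(y)-g(x^n)\ge\langle b^n,y-x^n\rangle-\sigma_n,\quad\forall y\in H. \tag{14}$$

Then $\varphi(x,y)=\gamma\langle x-p,y\rangle+g(y)$ is a regularizer, and $G(x^n,y)\ge-\langle w^n,y-x^n\rangle-\sigma_n$. By (12), $\{x^n\}$ is regularized for $\varphi$, with $\delta_n=\lambda_n(\rho_n+\sigma_n)$.

In situation (a), we may assume that $b^n\rightharpoonup b$ and that $\langle b,x^n-p\rangle\le c$ for all $n$. For fixed $j$, as $n\to\infty$,

$$\langle b^j,x^n-p\rangle\to0,\qquad\langle b^n,x^j-p\rangle\to\langle b,x^j-p\rangle\le c.$$

We can thus select a subsequence inductively so that $\langle b^j,x^n-p\rangle\le2c$ whenever $j\ne n$. By (13), $\langle b^j,x^n-x^j\rangle\le0$ for all $j,n$. Hence

$$g(y)=\sup_j\,\langle b^j,y-x^j\rangle$$

vanishes at every $x^n$, and (14) holds with $\sigma_n=0$. The bounded regularized sequence $\{x^n\}$ converges weakly to $p$, but not strongly, by (13).

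In situation (b), (13) allows us to assume that $\langle b^n,a-p\rangle\ge c$ for all $n$. In particular $a\ne p$. Put

$$g(y)=\max\Big\{-c,\ \sup_j\,\langle b^j,y-a\rangle\Big\}.$$

Since $g(a)=0$, inequality (14) holds with $\sigma_n=g(x^n)-\langle b^n,x^n-a\rangle\to0$. Also $g(p)=-c=\min g$, so $G(p,\cdot)\ge0$. As $p\in S$, the constant sequence $p$ is regularized too. Then $x^1,p,x^2,p,\dots$ is a bounded regularized sequence with two cluster points.

In both situations (ii) fails. □

We can now state the main result.

**Theorem 5** *Let $F$ satisfy (P1)–(P3). The following assertions are equivalent:*

(i) *for every regularizer, every sequence satisfying (2) and (3) converges strongly;*

(ii) *$F$ satisfies (P4\*) and (P5\*).*

*When they hold, the limit of any such sequence is the unique solution of (4). If (E) also holds, in particular if $\dim H<\infty$, then every subproblem (2) is solvable and $S$ is nonempty, closed and convex.*

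*Proof* By Theorems 2–4, only the last claim about $S$ remains. Exact solutions with $\lambda_k\to0$ exist and converge to a point of $S$, so $S\ne\emptyset$. It is closed by (P2).

Let $u\in\operatorname{conv}S$ and take $\varphi(x,y)=\langle x-u,y\rangle$. The corresponding limit $x^*\in S$ satisfies $\langle x^*-u,p-x^*\rangle\ge0$ for all $p\in S$, hence also for $p=u$. Thus $u=x^*\in S$. □

**Remark 1** The known monotone and pseudomonotone cases fit into Theorem 5. Assume that (E) holds, that $S\ne\emptyset$, and that every solution is a Minty solution. Then (C) holds. Every $p\in S$ belongs to every $L(x)$, so it is accessible from every bounded sequence.

To obtain (P4\*), it remains to check that the weak limit $a$ of an approximating sequence lies in $S$. Under weak upper semicontinuity, this follows from Lemma 1(ii). Under monotonicity, that lemma and (P3) give $F(y,a)\le0$ for all $y\in K$. For $y_t=a+t(y-a)$ we then get $0=F(y_t,y_t)\le tF(y_t,y)$, and (P2) yields $F(a,y)\ge0$.

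The last requirement in (3) cannot be weakened when (1) has more than one solution.

**Proposition 1** *Let $\lambda_k>0$ and $\delta_k\ge0$ be given.*

(i) *If $S$ has at least two points and $\delta_k/\lambda_k\not\to0$, then (2) has a divergent solution sequence for some regularizer.*

(ii) *If $S$ and $\{\delta_k/\lambda_k\}$ are unbounded, then (2) has an unbounded solution sequence for some regularizer.*

*Proof* Fix $q\in S$ and $c>0$, and let $\varphi(x,y)=c\langle x-q,y-q\rangle+c\|y-q\|^2$. This is a regularizer, and

$$G(x,y)=c\big\|y-q+\tfrac12(x-q)\big\|^2-\tfrac94c\|x-q\|^2.$$

So any $p\in S$ with $\frac94c\|p-q\|^2\le\delta_k/\lambda_k$ can serve as $x^k$. This gives (ii). For (i), fix $p\in S\setminus\{q\}$ and take $c$ small. Then $p$ is allowed for infinitely many $k$, and $q$ is allowed for all $k$. □

**Remark 2** Take $F=0$, $K=\mathbb R$, $\lambda_k=k^{-2}$ and $\delta_k=k^{-1}$. Conditions (P1)–(P5) hold, and Proposition 1(ii) shows that Theorem 6(ii) of Cruz Neto et al. (2022) fails as printed. The gap is the passage from their inequality (19) to (20). The statement becomes correct when $\{\delta_k/\lambda_k\}$ is bounded, even without (P4). Indeed, under (C), the first inequality in (7) with $t=1$ gives $\gamma\|x^k\|^2\le2\delta_k/\lambda_k$ whenever $\|x^k\|\ge R'$.

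## 5 Explicit criteria and examples

Let $F(x,y)=\langle T(x),y-x\rangle$ with $T:K\to H$ continuous. Then $F(x,x+t(u-x))=tF(x,u)$, so (P5\*) is equivalent to (C). For variational inequalities, Theorem 3 therefore shows that this classical sufficient condition is also necessary. For equations, both criteria take a simple form.

**Proposition 2** *Let $K=\mathbb R^m$ and $F(x,y)=\langle T(x),y-x\rangle$ with $T$ continuous, so that $S=T^{-1}(0)$.*

(i) *(P5\*) holds if and only if $\langle T(x),x\rangle\ge-R\|T(x)\|$ for some $R>0$ and all $x$.*

(ii) *(P4\*) holds if and only if $\langle w,p-a\rangle\le0$ whenever $a,p\in S$ and $w=\lim_nT(x^n)/\|T(x^n)\|$ for some $x^n\to a$ with $x^n\notin S$.*

(iii) *Suppose that $T$ is $C^1$, that $S$ is a translate of a subspace $V$, and that $\ker T'(a)=V$ for all $a\in S$. Then (P4\*) holds if and only if the range of $T'(a)$ is orthogonal to $V$ for all $a\in S$.*

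*Proof* The minimum of $F(x,\cdot)$ on $K_R$ is $-R\|T(x)\|-\langle T(x),x\rangle$, which is automatically nonpositive when $\|x\|\le R$. This gives (i).

Next, $\Delta(x)=\frac12\|T(x)\|^2$, so a convergent sequence is approximating exactly when its limit lies in $S$. If $x\in S$, then $L(x)=\mathbb R^m$. Otherwise $L(x)$ is a half-space, and

$$\frac1t\operatorname{dist}\big(x+t(p-x),L(x)\big)=\frac{\max\{0,\langle T(x),p-x\rangle\}}{\|T(x)\|}.$$

This gives (ii).

For (iii), let $h$ be the component of $x-a$ in $V^\perp$. Then $T(x)=T(x)-T(x-h)=T'(a)h+o(\|h\|)$ as $x\to a$. Since $T'(a)$ is injective on $V^\perp$, the vectors $w$ in (ii) are exactly the unit vectors in its range. □

**Example 1** (Convergence without a Minty solution) For $x=(\xi,\zeta)\in\mathbb R^2$, let

$$T(x)=\Big(-\frac{8\xi\zeta^4}{(1+\|x\|^2)^2},\ \zeta^3\Big).$$

Here $S$ is the line $\zeta=0$. We have $\langle T(x),x\rangle\ge-8|\zeta|^3\ge-8\|T(x)\|$, and the limits of $T/\|T\|$ at points of $S$ are $(0,\pm1)$. By Proposition 2 and Theorem 5, every regularized sequence, for every regularizer, converges to the solution of (4).

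Given $p=(\pi,0)\in S$, take $x=(\xi,\zeta)$ with $|\xi|=1$ and $\xi\pi\le0$. As $\zeta\to0$,

$$\langle T(x),x-p\rangle\le-\zeta^4+O(\zeta^6),\qquad\|T(x)\|^2=O(\zeta^6).$$

So no solution is a Minty solution, and $T$ is not pseudomonotone. Even the weak Minty condition $\langle T(x),x-p\rangle\ge-\rho\|T(x)\|^2$ of Diakonikolas et al. (2021) fails for every $p\in S$ and every $\rho\ge0$.

**Example 2** (A Minty solution and convexity of $S$ do not suffice) Let $T(\xi,\zeta)=(\xi|\zeta|,\zeta)$ on $\mathbb R^2$. Again $S$ is the line $\zeta=0$, and the origin is a Minty solution. However, the criterion in Proposition 2(ii) fails at $a=(1,0)$. For the strongly monotone operator $B(\xi,\zeta)=(\xi-3-\zeta,\ \xi-3+\zeta)$ and $0<\lambda<1$, the equation $T+\lambda B=0$ has the solutions

$$(3,0)\qquad\text{and}\qquad\Big(1+2\lambda,\ \frac{2\lambda(1-\lambda)}{1+\lambda}\Big),$$

which have different limits as $\lambda\to0$.

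**Example 3** (The exponent in (P5\*)) Let $K=\mathbb R$, $\alpha>0$ and

$$F(x,y)=\frac{x(y-x)}{(1+|x|)^{\alpha}}+(y-x)^2.$$

Then $S=\{0\}$, so (P4\*) holds, while (C) fails for every $\alpha$. If $\alpha\le2$, then (P5\*) holds with $R=4$, $u=0$ and $t=(1+|x|)^{-\alpha}$.

Let $\alpha>2$. For $y=x+t(u-x)$, the inequality $F(x,y)\le0$ forces $|y-x|\le|x|^{1-\alpha}$ and $F(x,y)\ge-|x|^{2-2\alpha}$. Hence $tx^2-F(x,y)\to0$ as $|x|\to\infty$, uniformly for bounded $u$, and (P5\*) fails. The convergence property in Theorem 5(i) thus holds exactly when $\alpha\le2$.

**Example 4** (Part (a) of (P4\*) is needed) Let $K=H=\ell^2$, with canonical basis $\{e^n\}$, and let $T$ be the compact linear operator with $Te^n=-e^n/n$. Then $S=\{0\}$, so part (b) holds. But $e^n$ solves $Tx+x/n=0$. Thus $\{e^n\}$ is a bounded regularized sequence for $\varphi(x,y)=\langle x,y\rangle$ that does not converge strongly.

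## 6 Application to the household model

Cruz Neto et al. (2022) interpret (2) in a dynamic version of Becker's household model. There $K\subset\mathbb R^m$ is a compact budget set and $F(x,y)=U(x,x)-U(x,y)$, where $U(x,y)$ is the utility of the bundle $y$ after experience $x$. The mapping $\varphi$ is a cost. Solutions of (1) are called desires, and solutions of (2) almost stationary traps. On a compact set, the regularized sequences of each fixed cost can be described without parameters.

**Proposition 3** *Let $K\subset\mathbb R^m$ be compact, $F$ continuous, and $\varphi$ a regularizer. A sequence $\{x^n\}\subset K$ is regularized if and only if*

$$\operatorname{dist}(x^n,S)\to0\qquad\text{and}\qquad m_n:=-\min_{y\in L(x^n)}G(x^n,y)\to0.$$

*Proof* Note that $m_n\ge0$. Necessity follows from Lemma 1 and (6). For sufficiency, the set

$$\{(r,s)\in\mathbb R^2:\ r\ge G(x^n,y),\ s\ge F(x^n,y)\text{ for some }y\in K\}$$

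is closed, convex and misses $(-m_n-1/n,0)$. Strict separation gives $\alpha_n,\mu_n\ge0$ with

$$\min_{y\in K}\big\{\alpha_n\big(G(x^n,y)+m_n+1/n\big)+\mu_nF(x^n,y)\big\}>0.$$

This inequality survives a small increase of $\alpha_n$, so we may normalize to $\alpha_n=1$. By uniform continuity, there are $0<\beta_n\to0$ with $F(x^n,\cdot)\ge-\beta_n$ on $K$. Hence

$$G(x^n,y)+(\mu_n+\beta_n^{-1/2})F(x^n,y)\ge-m_n-1/n-\beta_n^{1/2},\quad\forall y\in K.$$

Taking $\lambda_n=(\mu_n+\beta_n^{-1/2})^{-1}$ gives (2) and (3). □

Suppose that $U$ is continuous, and concave in $y$. Then $L(x)$ consists of the bundles at least as good as $x$ after experience $x$, and both $L(\cdot)$ and $S$ depend only on the preference orders. By Proposition 3, two such utilities representing the same preferences have the same regularized sequences, although (2) adds utilities to costs.

Condition (P5\*) is automatic on a compact set. By Theorem 5, all successions of almost stationary traps obeying (3) converge, for every admissible cost, if and only if each desire is accessible from every sequence that converges to a desire.

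## 7 Conclusion

Under (P1)–(P3), conditions (P4\*) and (P5\*) are the exact replacements for monotonicity and coercivity in the scheme (2)–(3). The second characterizes boundedness for all regularizers, and together they characterize strong convergence for all regularizers. When this convergence holds, the limit is necessarily the solution of the bilevel problem (4). Our necessity proofs use the errors $\delta_k$, and we have not characterized convergence of the exact solutions alone.
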